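# The efficiency–equity frontier of the random dispersion problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum differential dispersion problem selects $m$ of $n$ elements whose total distances to one another are as nearly equal as possible. We ask how much equity is attainable on random instances, and what it costs in efficiency. Suppose that the distances are independent and identically distributed, with bounded support, a bounded density and standard deviation $\sigma$, and that $(\ln n)^3\ll m\ll n$. We prove that the optimal value is asymptotic in probability to $(\sqrt{2\pi}/e)\,\sigma m^{3/2}/n$. We also determine the trade-off with efficiency. The largest total dispersion exceeds that of an average subset by about $\sigma(m-1)\sqrt{m\ln(en/m)}$. Among subsets that gain at least a fixed fraction $\beta\in[0,1)$ of this amount, the least differential dispersion is asymptotic to $\sigma\sqrt{2\pi m}\,(m/(en))^{1-\beta^2}$. The proof embeds almost all of a planted instance in a slightly larger random one.

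**Keywords:** Equitable dispersion; Differential dispersion; Price of equity; Probabilistic analysis

## 1. Introduction

Consider a set $N$ of $n$ elements with symmetric inter-element distances $d_{ij}$, where $d_{ii}=0$. For a subset $M\subseteq N$ of cardinality $m$, write
$$c(M,i)=\sum_{j\in M}d_{ij},\qquad z(M)=\sum_{i<j;\ i,j\in M}d_{ij}.$$
The classical *Maxsum DP* (dispersion problem) maximizes the efficiency measure $z(M)$. Prokopyev, Kong and Martinez-Torres [16] introduced the equity measures
$$f_3(M)=\min_{i\in M}c(M,i),\qquad f_4(M)=\max_{i\in M}c(M,i)-\min_{i\in M}c(M,i).$$
Maximizing $f_3$ is the *Max-Minsum DP*, and minimizing $f_4$ is the *Min-Diff DP*. They proved both problems strongly NP-hard and tested them on independent uniform distances. They observed that the different measures select different subsets, and suggested studying the balance between efficiency and equity.

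Min-Diff DP has since been attacked by a succession of heuristics [4,13,19], often on instances of the same kind. To our knowledge, neither the typical optimal value of such instances nor the efficiency given up to reach it has been determined. This paper determines both asymptotically, for independent bounded distances with a bounded density and for $(\ln n)^3\ll m\ll n$.

The two objectives have separate counterparts in random graph theory. For efficiency, the heaviest $m$-node subgraph was analyzed by Gamarnik and Zadik [9] and, for weighted graphs and all polynomial sizes, by El Cheairi and Gamarnik [7]. Random Euclidean instances are treated in [3]. These results do not control the individual totals $c(M,i)$. For equity, the closest work is that of Krivelevich, Sudakov and Wormald [12]. They used the second moment method to show that the largest regular induced subgraph of $G(n,1/2)$ has order about $n^{2/3}$; see [5] for related inhomogeneous models. A similar balance between the number of solutions and the probability of a narrow window governs the discrepancy of random vectors [18].

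Our result treats the two objectives jointly, gives the leading constant, and continues past $n^{2/3}$ to all sublinear sizes. In this range our second moment bound is too large for Chebyshev's inequality. The usual remedy, due to Frieze [8], is concentration of the optimal value. The standard inequalities give fluctuations of order $\sqrt m$ here, which is more than the optimal value itself. We use the second moment instead to bound the number of elements of a planted instance that cannot be copied into a random one. The coupling draws on Marton's entropy method [14] and on rejection couplings of random graphs [10,11]. Our density estimates adapt the Fourier and tilting methods of [2,15] and Ball's method for sections of cubes [1].

Section 2 defines the model and the frontier. Section 3 estimates the joint density of the totals $c(M,i)$. Section 4 bounds the second moment of a planted instance. Section 5 develops the embedding and repair tools. Section 6 proves the main theorem, Section 7 interprets it, and Section 8 concludes.

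## 2. Random instances and the frontier

We make two assumptions throughout.

- **(A1)** The distances $d_{ij}$, $i<j$, are independent with a fixed common law $\nu$ that has bounded support and a bounded density. Its mean is $\mu$ and its standard deviation is $\sigma$.
- **(A2)** As $n\to\infty$, $m/(\ln n)^3\to\infty$ and $m/n\to0$.

Put $\alpha=m/n$, $L=\ln(en/m)$ and $m_2=\binom m2$. Then $L\to\infty$, $L^3=o(m)$ and $\binom nm=e^{m(L+o(1))}$. We use the following two measures.

- *Efficiency index.* For $|M|=m$, let
$$\operatorname{eff}(M)=\frac{z(M)-m_2\mu}{\sigma(m-1)\sqrt{mL}}.$$
An average subset has index about $0$, and a Maxsum optimum has index about $1$ (Corollary 1).
- *Frontier.* Let $F(\beta)=\min\{f_4(M):|M|=m,\ \operatorname{eff}(M)\ge\beta\}$, with $\min\emptyset=\infty$. The unconstrained Min-Diff optimum is denoted by $f_4^*$.

We shall prove that, for fixed $\beta\in[0,1)$, $F(\beta)$ is asymptotic to
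$$t_\beta=\sigma\sqrt{2\pi m}\;e^{-(1-\beta^2)L}.$$

An affine change of the distances lets us assume in the proofs that $\mu=0$, $\sigma=1$ and $|d_{ij}|\le B$. Then $\operatorname{eff}(M)\ge\beta$ means $z(M)\ge m_2a_\beta$, where $a_\beta=2\beta\sqrt{L/m}$. The letter $C$ denotes positive constants independent of $n$, and "whp" means with probability tending to $1$.

Let $\psi(\lambda)=\ln\mathbb E e^{\lambda d_{12}}$. The *tilted law* $\nu_\lambda$ has density $e^{\lambda x-\psi(\lambda)}$ with respect to $\nu$, mean $\psi'(\lambda)$ and variance $\psi''(\lambda)$. If $0\le a=O(\sqrt{L/m})$ and $\psi'(\lambda)=a$, then $\lambda=a+O(a^2)$. Since $ma^3\to0$,
$$m_2\bigl(\lambda a-\psi(\lambda)\bigr)=m\bigl(ma^2/4+o(1)\bigr).\tag{1}$$
Write $\mathbb P_\lambda$ when the distances within $M$ are independent with law $\nu_\lambda$. The vector $c(M)=(c(M,i))_{i\in M}$ then has covariance matrix
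$$H=\psi''(\lambda)\bigl((m-2)I+J\bigr),$$
where $J$ is the all-ones matrix. For $\lambda\to0$ and large $m$ we have $H\succeq(m/2)I$ and $\det H=((1+o(1))m)^m$.

## 3. Distribution of the total dispersions

Let $\mathcal F$ consist of the uniform law and the laws $\nu_\lambda$ with $|\lambda|\le1$, each standardized to mean $0$ and variance $1$. We use the geometric Brascamp–Lieb inequality [1]. It states that if unit vectors $u_e\in\mathbb R^p$ and weights $h_e>0$ satisfy $\sum_eh_eu_eu_e^T=I$, then for nonnegative integrable functions $f_e$,
$$\int_{\mathbb R^p}\prod_ef_e(\langle u_e,\theta\rangle)^{h_e}\,d\theta\le\prod_e\Bigl(\int_{\mathbb R}f_e\Bigr)^{h_e}.$$

**Proposition 1.** *Let $X=x_0+\sum_e\xi_ew_e\in\mathbb R^p$ be a finite sum, where the $\xi_e$ are independent with laws in $\mathcal F$ and $\Gamma=\sum_ew_ew_e^T$ is nonsingular. Put $v_e=\Gamma^{-1/2}w_e$, and suppose that $h_e=|v_e|^2\in(0,1/2]$ for all $e$. Let $\Phi$ be the characteristic function of $\sum_e\xi_ev_e$, and let $Q(\theta)=\sum_e\min\{\langle v_e,\theta\rangle^4,1\}$. There are $b,C>0$, depending only on $\nu$, such that*
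$$\int_{\mathbb R^p}|\Phi(\theta)|\,e^{bQ(\theta)}d\theta\le(2\pi)^{p/2}\exp\Bigl(C\sum_eh_e^2\Bigr).\tag{2}$$
*In particular, $X$ has a continuous density bounded by $(2\pi)^{-p/2}(\det\Gamma)^{-1/2}\exp(C\sum_eh_e^2)$.*

**Proof.** The laws in $\mathcal F$ have uniformly bounded supports and densities. Their characteristic functions $\varphi$ therefore satisfy, uniformly,

- $|\varphi(s)|\le\exp(-s^2/2+Cs^4)$ for $|s|\le s_0$, with $s_0$ a small constant;
- $|\varphi(s)|\le\tau<1$ for $|s|>s_0$;
- $\int|\varphi|^2\le C$.

The second bound follows from $1-|\varphi(s)|^2=\mathbb E[1-\cos s(\xi-\xi')]$, where $\xi'$ is an independent copy of $\xi$. The third is Plancherel's identity.

Choose $b\in(0,1]$ with $e^b\tau<1$. For $0<h\le1/2$, consider the function $(|\varphi(s)|e^{b\min\{s^4,1\}})^{1/h}$. If $s_0$ is small enough, then on $|s|\le s_0$ it is at most
$$e^{-s^2/2h}+Ch^{-1}s^4e^{-s^2/4h}.$$
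Its integral over $|s|>s_0$ is at most $C(e^b\tau)^{1/h}$. Its total integral is thus at most $\sqrt{2\pi h}\,e^{Ch}$.

Take $f_e(s)$ to be this function for the law of $\xi_e$ and $h=h_e$, evaluated at $\sqrt{h_e}\,s$. Then $\int f_e\le\sqrt{2\pi}\,e^{Ch_e}$. The Brascamp–Lieb inequality with $u_e=v_e/\sqrt{h_e}$ gives (2), because $\sum_eh_e=p$. Fourier inversion gives the density bound. □

**Proposition 2.** *Let $m\to\infty$ and $\lambda\to0$. Suppose that the distances within $M$ are independent with laws $\nu_{\lambda_{ij}}$, where $\max|\lambda_{ij}-\lambda|=o(m^{-1/2})$. Let $\Gamma$ be the covariance matrix of $c(M)$. If $\|x-\mathbb Ec(M)\|_\infty\to0$, then the density of $c(M)$ at $x$ is*
$$(c_\nu+o(1))\,(2\pi)^{-m/2}(\det\Gamma)^{-1/2},$$
*where $c_\nu>0$ depends only on $\nu$.*

**Proof.** We have
$$(1-o(m^{-1/2}))H\preceq\Gamma\preceq(1+o(m^{-1/2}))H.\tag{3}$$
Proposition 1 therefore applies with $h_{ij}=O(1/m)$, so that $\sum h_{ij}^2=O(1)$. Also $y=\Gamma^{-1/2}(x-\mathbb Ec(M))$ satisfies $|y|\to0$. By Fourier inversion, it suffices to show that
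$$(2\pi)^{-m/2}\int\Phi(\theta)e^{-\mathrm i\langle\theta,y\rangle}d\theta\to c_\nu.\tag{4}$$
Fix $T>6$. By (2), the region $Q>T$ contributes $O(e^{-bT})$.

Put $\eta=\Gamma^{-1/2}\theta$ and $s_{ij}=\langle v_{ij},\theta\rangle=\psi''(\lambda_{ij})^{1/2}(\eta_i+\eta_j)$. Note that
$$\eta_i+\eta_j=(\eta_i+\eta_k)-(\eta_k+\eta_l)+(\eta_l+\eta_j).$$
Using disjoint pairs $\{k,l\}$, we find $\lfloor(m-2)/2\rfloor$ distinct pairs $e$ with $|s_e|\ge|s_{ij}|/4$. Hence $\max|s_{ij}|\to0$ uniformly on $\{Q\le T\}$. On this region $Q=\sum s_{ij}^4$, and the cumulant expansion gives
$$\Phi(\theta)=\exp\Bigl(-\frac{|\theta|^2}2-\frac{\mathrm i}6\sum_{i<j}\psi'''(\lambda_{ij})(\eta_i+\eta_j)^3+\frac{\psi^{(4)}(0)}{24}Q(\theta)+o(1)\Bigr).\tag{5}$$

Now regard $\theta$ as a standard Gaussian vector, so that $\eta\sim N(0,\Gamma^{-1})$. Then $\langle\theta,y\rangle\to0$ in probability. Since $\sum\mathbb E|\eta_i+\eta_j|^3=O(\sqrt m)$, replacing $\lambda_{ij}$ by $\lambda$ in (5) changes the cubic sum by $o_P(1)$.

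By (3), the relative entropy between $N(0,\Gamma^{-1})$ and $N(0,H^{-1})$ tends to $0$. To find limit laws we may thus take
$$\eta_i=\frac{\zeta_i-\gamma\bar\zeta}{\sqrt{\psi''(\lambda)(m-2)}},\qquad\gamma=1-\sqrt{\frac{m-2}{2m-2}},$$
where the $\zeta_i$ are independent standard Gaussians with average $\bar\zeta$. The law of large numbers gives $\sum s_{ij}^4\to6$ in probability. Furthermore,
$$\sum_{i<j}(\eta_i+\eta_j)^3=(m-4)\sum_i\eta_i^3+3\sum_i\eta_i^2\sum_i\eta_i=\frac1{\sqrt m}\sum_i\bigl(\zeta_i^3+(3-6\gamma)\zeta_i\bigr)+o_P(1),$$
which converges in law to $N(0,24)$.

By bounded convergence, the region $Q\le T$ contributes $c_\nu+o(1)$ to (4), with $c_\nu=\exp(\psi^{(4)}(0)/4-\psi'''(0)^2/3)$. Let $T\to\infty$. □

For a level $a$ and a width $t>0$, define the event
$$A_M=\{|c(M,i)-(m-1)a|\le t/2\ \text{ for all }i\in M\}.$$

**Proposition 3.** *If $m\to\infty$, $\lambda\to0$, $a=\psi'(\lambda)$ and $t=o(\sqrt m)$, then*
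$$\mathbb P_\lambda(A_M)\ge C^{-1}t^m(2\pi)^{-m/2}(\det H)^{-1/2}\exp\Bigl(-\frac{t^2}{24}\operatorname{tr}H^{-1}\Bigr).$$

**Proof.** Let $c^\circ=(m-1)a\mathbf 1$, and let $f$ be the density of $c(M)$ under $\mathbb P_\lambda$. For $x\in[-t/2,t/2]^m$, put $u=H^{-1}x$ and $\lambda_{ij}=\lambda+u_i+u_j$. The form of $H$ gives $\|u\|_\infty=O(t/m)=o(m^{-1/2})$.

Under the laws $\nu_{\lambda_{ij}}$, let $f_u$ and $\Gamma_u$ be the density and covariance matrix of $c(M)$. Its mean differs from $c^\circ+Hu=c^\circ+x$ by $O(t^2/m)=o(1)$ in each coordinate. Proposition 2 thus applies to $f_u(c^\circ+x)$, uniformly in $x$. Changing measure and expanding $\psi$ to third order gives
$$\ln\frac{f(c^\circ+x)}{f_u(c^\circ+x)}=-\langle u,c^\circ+x\rangle+\sum_{i<j}\bigl(\psi(\lambda_{ij})-\psi(\lambda)\bigr)=-\tfrac12x^TH^{-1}x+P_3(x)+o(1),$$
where $P_3$ is a homogeneous cubic. Similarly,
$$\ln\det\Gamma_u-\ln\det H\le\operatorname{tr}\bigl(H^{-1}(\Gamma_u-H)\bigr)=P_1(x)+O(t^2/m),$$
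where $P_1$ is a linear form.

Let $x$ be uniform on the cube. Jensen's inequality gives $\mathbb P_\lambda(A_M)\ge t^m\exp(\mathbb E_x\ln f(c^\circ+x))$. The odd terms have mean zero, and $\mathbb E_x\,x^TH^{-1}x=(t^2/12)\operatorname{tr}H^{-1}$. □

## 4. Planted instances

Fix $\beta\in[0,1)$. Call sequences $a\ge0$ and $t>0$ *admissible* if the following hold:

- $t=\Theta(t_\beta)$ and $ma^2=4\beta^2L+O(1)$;
- $a=O(t/m)$ in the case $\beta=0$;
- $\liminf\bigl(L-ma^2/4+\ln(t/\sqrt{2\pi m})\bigr)>0$.

Let $\psi'(\lambda)=a$, and put
$$\ell_M=\frac{\mathbf 1_{A_M}\exp(\lambda z(M)-m_2\psi(\lambda))}{\mathbb P_\lambda(A_M)},\qquad\ell=\binom nm^{-1}\sum_{|M|=m}\ell_M.$$
Then $\mathbb E\ell=1$. The law with density $\ell$ is the *planted law*. Under it, some $A_M$ holds almost surely.

**Proposition 4.** *For admissible $a$ and $t$, we have $\ln\mathbb E\ell^2=o(1+t^2/L^2)$.*

**Proof.** Put $\kappa=t/\sqrt m=\Theta(\alpha^{1-\beta^2})$. Let $R_k=\mathbb E\ell_M\ell_{M'}$ when $K=M\cap M'$ has $k=\rho m$ elements, and put $k_2=\binom k2$. Then
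$$\mathbb E\ell^2=\sum_k\pi_kR_k,\qquad\pi_k\le\binom mk\alpha^k,$$
where $\pi_k$ is the probability that two independent uniform $m$-subsets share $k$ elements.

*Step 1: a bound for $\rho\le1/12$.* Let $\mathbb P_*$ give law $\nu_{2\lambda}$ to the distances within $K$, and law $\nu_\lambda$ to the other distances within $M$ or $M'$. Then
$$R_k=e^{k_2(\psi(2\lambda)-2\psi(\lambda))}\,\frac{\mathbb P_*(A_M\cap A_{M'})}{\mathbb P_\lambda(A_M)^2},$$
and the first factor is at most $\exp(C\lambda^2k^2)$.

Let $X=(c(M),c(M'))+U$, where $U$ is independent and uniform on $[-t/2,t/2]^{2m}$. Then $\mathbb P_*(A_M\cap A_{M'})$ equals $t^{2m}$ times the density of $X$ at $(m-1)a\mathbf 1$.

Put $S=H+(t^2/12)I$. Let $B_K$ be the matrix $(k-2)I+J$ on $K$, extended by zeros. The covariance matrix of $X$ is $\Gamma=\operatorname{diag}(S,S)+E$, where
$$E=\begin{pmatrix}(\psi''(2\lambda)-\psi''(\lambda))B_K&\psi''(2\lambda)B_K\\ \psi''(2\lambda)B_K&(\psi''(2\lambda)-\psi''(\lambda))B_K\end{pmatrix}.$$
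We have $\|B_K\|\le2k$, $\|B_K\|_F^2\le k^3$ and $\operatorname{tr}B_K\le k^2$. Hence $\widehat E=\operatorname{diag}(S,S)^{-1/2}E\operatorname{diag}(S,S)^{-1/2}$ satisfies
$$\|\widehat E\|\le\tfrac12,\qquad\|\widehat E\|_F^2\le Ck^3/m^2,\qquad|\operatorname{tr}\widehat E|\le C\lambda k^2/m\le C(1+\lambda^2k^2).$$
It follows that $\ln\det\Gamma\ge2\ln\det S-C(1+k^3/m^2+\lambda^2k^2)$.

In Proposition 1, each distance has $h_e=O(1/m)$ and each coordinate of $U$ has $h_e=O(\kappa^2)$. Thus $\sum h_e^2=O(1+m\kappa^4)$. Also
$$\ln\det S\ge\ln\det H+(t^2/12)\operatorname{tr}H^{-1}-Cm\kappa^4.$$
Propositions 1 and 3 now give
$$R_k\le\exp\bigl(C_0(1+m\kappa^4+k^3/m^2+\lambda^2k^2)\bigr)\tag{6}$$
for a constant $C_0$. Since $\lambda^2m=O(L)$, we can fix $\rho_0\in(0,1/12]$ with $C_0\lambda^2m\rho_0\le L/2$.

*Step 2: overlaps $\alpha L<\rho\le\rho_0$.* By (6),
$$\pi_kR_k\le e^{C_0(1+m\kappa^4)}e^{kh(\rho)},\qquad h(\rho)=\ln(e\alpha/\rho)+C_0\rho^2+C_0\lambda^2m\rho.$$
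The function $h$ is convex, with $h(\alpha L)=1-\ln L+o(1)$ and $h(\rho_0)\le-L/2+O(1)$. Its maximum on this range tends to $-\infty$. These terms therefore sum to $o(1)\,e^{C_0m\kappa^4}$.

*Step 3: overlaps $\rho_0<\rho\le1-L^{-3/2}$.* On $A_M$ we have $z(M)=m_2a+O(mt)$, and $\lambda t=O(\kappa\sqrt L)=o(1)$. By (1), Proposition 3 and admissibility, there is a constant $\omega>0$ such that, for large $n$,
$$\ell_M\le e^{m(L-\omega)}.\tag{7}$$

Put $\gamma=a/(1+\rho^2)$. Define $\mathbb P_{**}$ as $\mathbb P_*$ was defined, with $\gamma$ in place of $\lambda$. Since $k_2\le\rho^2m_2$,
$$\begin{aligned}\ln\frac{\mathbb P(A_M\cap A_{M'})}{\mathbb P_{**}(A_M\cap A_{M'})}&\le-2\gamma m_2a+2(m_2-k_2)\psi(\gamma)+k_2\psi(2\gamma)+o(m)\\&\le-\frac{2\beta^2}{1+\rho^2}\,mL+o(mL).\end{aligned}$$

Let $j=m-k$, which tends to infinity in this range. For $\eta\in\mathbb R^M$, let $q$ be the sum of $(\eta_u+\eta_v)^2$ over the pairs of $M$ not contained in $K$. The pairs within $M\setminus K$ give $(j-2)|\eta_{M\setminus K}|^2\le q$. The pairs between $K$ and $M\setminus K$ give $j|\eta_K|^2\le2q+2k|\eta_{M\setminus K}|^2$. Hence $|\eta|^2\le9mq/j^2$.

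The covariance matrix of $(c(M),c(M'))$ under $\mathbb P_{**}$ is therefore at least $m/(18L^3)$ times the identity. Proposition 1 applies with $\max h_e=O(L^3/m)=o(1)$ and $\sum h_e=2m$. It yields
$$\mathbb P_{**}(A_M\cap A_{M'})\le(C\kappa^2L^3)^m=e^{-2(1-\beta^2)mL+o(mL)}.$$
Now $R_k\le e^{2mL}\,\mathbb P(A_M\cap A_{M'})$ by (7), and $\pi_k\le2^m\alpha^k$. Thus
$$\frac{\ln(\pi_kR_k)}{mL}\le-\rho+\frac{2\beta^2\rho^2}{1+\rho^2}+o(1)\le-(1-\beta^2)\rho_0+o(1).$$
These terms sum to $o(1)$.

*Step 4: overlaps $\rho>1-L^{-3/2}$.* Put $j_0=mL^{-3/2}$. At most $(em/j_0)^{j_0}(en/j_0)^{j_0}=e^{o(m)}$ sets $M'$ have such an overlap with $M$. By (7), $R_k\le e^{m(L-\omega)}$. These terms sum to at most $e^{-\omega m+o(m)}=o(1)$.

*Step 5: overlaps $k\le k_1=\alpha Lm$.* We first note that
$$W:=m\kappa^4+k_1^3/m^2+\lambda^2k_1^2=m\bigl(\kappa^4+\alpha^3L^3+\lambda^2m\,\alpha^2L^2\bigr)=o(t^2/L^2).$$
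For the first two terms, use $\kappa L\to0$ and $\alpha=O(\kappa)$. For the third, use $\lambda^2m=O(\kappa^2)$ if $\beta=0$. If $\beta>0$, use $\lambda^2m=O(L)$ and $\alpha^2=O(\kappa^2\alpha^{2\beta^2})$.

By passing to subsequences, we may assume that $t/L\to\infty$ or $t=O(L)$. In the first case, (6) and Steps 2–4 give $\ln\mathbb E\ell^2=O(1+W)=o(t^2/L^2)$.

In the second case $W\to0$. Put $k_0=\lfloor\min\{m^{2/3},1/\lambda\}\rfloor$, with $1/0=\infty$. Then $k_1/k_0\to0$, and $R_{k_0}=O(1)$ by (6).

By conditional independence and symmetry, $R_k$ is the second moment of the conditional expectation of $\ell_M$ given the distances within $K$. Expand $\ell_M$ in its orthogonal Hoeffding decomposition [6], whose components are indexed by sets of pairs. Let $w_j\ge0$ be the total squared norm of the components whose pairs cover exactly a given $j$-element set. Then
$$R_k=1+\sum_{j\ge1}\binom kjw_j.$$
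For $k\le k_0$ and $j\ge1$ we have $\binom kj\le(k/k_0)\binom{k_0}j$. Hence $R_k\le1+(k_1/k_0)R_{k_0}=1+o(1)$ for all $k\le k_1$. Together with Steps 2–4, this gives $\mathbb E\ell^2=1+o(1)$. □

## 5. Embedding and repair

### 5.1. Copying a planted instance

The next proposition holds for an arbitrary planted law.

**Proposition 5.** *Let $\ell$ be a probability density with respect to the random instance on $\{1,\dots,n\}$. Let $\Xi=\ln\mathbb E\ell^2<\infty$ and $\delta>0$. One can jointly construct*

- *an infinite instance $(d_{ij})$ with independent distances of law $\nu$,*
- *an instance $(\tilde d_{ij})$ on $\{1,\dots,n\}$ with density $\ell$,*
- *a set $V\subseteq\{1,\dots,n\}$, an integer $Z\ge0$ and an injection $\iota:\{1,\dots,n\}\setminus V\to\{1,\dots,n+Z\}$,*

*such that $\tilde d_{ij}=d_{\iota(i)\iota(j)}$ for all $i,j\notin V$, and*
$$\mathbb E|V|\le\frac{\Xi}{\ln(1+\delta)},\qquad\mathbb EZ=\delta n+\mathbb E|V|.$$

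**Proof.** We generate the rows $(\tilde d_{ij})_{j<i}$ in order. Let $\ell_i$ be the conditional density of row $i$ under the planted law, given the earlier rows, with respect to $\nu^{\otimes(i-1)}$. Put
$$p_i=\int(\ell_i-1-\delta)_+\,d\nu^{\otimes(i-1)}<1.$$
With probability $p_i$, place $i$ in $V$ and draw its row from the density $(\ell_i-1-\delta)_+/p_i$.

Otherwise, examine the unused elements $v$ of the infinite instance in increasing order. For each, form a candidate row $y$. Set $y_j=d_{\iota(j)v}$ for earlier $j\notin V$, and draw $y_j$ afresh from $\nu$ for earlier $j\in V$. Accept with probability $\min\{\ell_i(y)/(1+\delta),1\}$. On acceptance, use $y$ as row $i$ and set $\iota(i)=v$. Rejected elements are discarded, and $Z$ counts them.

Each candidate uses only unexposed distances, so it has law $\nu^{\otimes(i-1)}$ given the past. Row $i$ therefore has conditional density
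$$(\ell_i-1-\delta)_++\min\{\ell_i,1+\delta\}=\ell_i.$$
A candidate is accepted with probability $(1-p_i)/(1+\delta)$. The conditional expected number of rejections at step $i$ is thus $\delta+p_i$, which gives the formula for $\mathbb EZ$.

The function $\phi(x)=x\ln x-x+1$ is nonnegative and convex. Its tangent at $1+\delta$ shows that $\phi(x)\ge\ln(1+\delta)\,(x-1-\delta)_+$. The chain rule for relative entropy and Jensen's inequality give
$$\ln(1+\delta)\,\mathbb E|V|\le\sum_i\mathbb E\int\phi(\ell_i)\,d\nu^{\otimes(i-1)}=\mathbb E[\ell\ln\ell]\le\ln\mathbb E\ell^2.\qquad\square$$

### 5.2. Deleting elements

Write $d(i,S)=\sum_{j\in S}d_{ij}$, and put $g(s)=\sqrt{s\ln(en/s)}$ for $0<s\le n$. The function $g$ is increasing, and
$$g(s')\le\sqrt{s'/s}\;g(s)\ \ \text{ for }s\le s'\le n,\qquad\sum_{j\ge0}g(2^{-j}s)\le Cg(s).\tag{8}$$
For an integer $1\le s\le n$, an instance has *property $\mathcal T(s)$* if the following holds. For every set $S$ with $|S|\le s$, at most $s/2$ elements $i\notin S$ satisfy $|d(i,S)|>4Bg(s)$.

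**Proposition 6.** *A random instance on at most $n$ elements fails $\mathcal T(s)$ with probability at most $(en/s)^{-s}$. Consequently, whp it has $\mathcal T(s)$ for all $1\le s\le n$.*

**Proof.** There are at most $(en/s)^{2s}$ choices of $S$ and of $\lfloor s/2\rfloor+1$ elements outside $S$. The corresponding sums $d(i,S)$ are independent. By Hoeffding's inequality, each exceeds $4Bg(s)$ in absolute value with probability at most $2(en/s)^{-8}\le(en/s)^{-6}$. A union bound gives the first claim. The second follows because each term $(en/s)^{-s}$ tends to $0$ and is at most $e^{-s}$. □

To reach the prescribed cardinality we use Spencer's theorem [17]. It states that any $s\le p$ vectors in $[-1,1]^p$ have a signed sum of maximum norm at most $C\sqrt{s\ln(2p/s)}$.

**Proposition 7.** *Let $|d_{ij}|\le B$ on a set $T$ with $|T|\le n$, and let $1\le j\le|T|$. There are a set $R\subseteq T$ with $|R|=j$ and a number $\gamma\in[0,2j/|T|]$ such that*
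$$|d(i,R)-\gamma\,d(i,T)|\le Cg(j)\quad\text{for all }i\in T.$$

**Proof.** Put $T_0=T$ and $s_l=|T_l|$. While $s_l\ge1$, pair the elements of $T_l$ and apply Spencer's theorem to the differences of the paired columns of the distance matrix. This splits $T_l$ into $T_{l+1}$ and $S_{l+1}$, of sizes $\lfloor s_l/2\rfloor$ and $\lceil s_l/2\rceil$; an unpaired element goes to $S_{l+1}$. Each part $X$ satisfies $|d(i,X)-d(i,T_l)/2|\le Cg(s_l)$ for all $i\in T$.

For $h<l$ we have $s_h\le2^{l-h}s_{l-1}$. Iterating and using (8) gives
$$|d(i,S_l)-2^{-l}d(i,T)|\le C\sum_{h<l}2^{-(l-1-h)}g(s_h)\le C'g(s_{l-1}).$$
Let $l$ be the last index with $s_l\ge j$, so that $s_l\le2j-1$. Since $\lceil s/2\rceil\le\lfloor s/2\rfloor+1$, induction shows that every integer in $[0,s_l]$ is the size of a union of some of $S_{l+1},S_{l+2},\dots$. Choose such a union $R$ of size $j$.

The corresponding coefficients sum to some $\gamma\le2^{-l}\le(s_l+1)/|T|\le2j/|T|$. By (8), the errors sum to $O(g(j))$. □

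## 6. The frontier

**Theorem 1.** *Assume (A1) and (A2), and fix $\beta\in[0,1)$. Then, in probability,*
$$\frac{F(\beta)}{\sigma\sqrt{2\pi m}\,\bigl(m/(en)\bigr)^{1-\beta^2}}\to1\qquad\text{and}\qquad\frac{f_4^*}{\sigma m^{3/2}/n}\to\frac{\sqrt{2\pi}}e.$$

**Proof.** Fix $\varepsilon\in(0,1)$.

*Lower bound.* Put $t=(1-\varepsilon)t_\beta$. If $f_4(M)\le t$, all the totals $c(M,i)$ lie in an interval
$$Y=[j\varepsilon t,\ (j+1)\varepsilon t+t],\qquad j\in\mathbb Z,$$
of length $(1-\varepsilon^2)t_\beta$. Only $O(m/t)=O(n)$ such intervals can occur.

Let $\psi'(\lambda)=a_\beta$. Apply (1), and apply Proposition 1 with $h_e=2/(m-1)$. This gives
$$\begin{aligned}\mathbb P\bigl(c(M)\in Y^m,\ z(M)\ge m_2a_\beta\bigr)&\le e^{-m(\beta^2L+o(1))}\,\mathbb P_\lambda\bigl(c(M)\in Y^m\bigr)\\&\le e^{-mL}(1-\varepsilon^2+o(1))^m.\end{aligned}$$
A union bound over $M$ and $Y$ shows that $F(\beta)>t$ whp. For $\beta=0$ the condition on $z(M)$ is not needed, so the same argument gives $f_4^*>(1-\varepsilon)t_0$ whp. Since $f_4^*\le F(0)$, it remains to bound $F(\beta)$ from above.

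*Planting.* Now put
$$t=(1+2\varepsilon)t_\beta,\quad r=\lfloor t^2/L^2\rfloor,\quad m'=m+2r,\quad n'=\lfloor n/(1+\varepsilon)\rfloor,\quad a=a_\beta+t/m.$$
With $\kappa=t/\sqrt m$, we have $r/m\le\kappa^2/L^2$ and $\kappa L\to0$. Hence $m'a^2=4\beta^2L+o(1)$, and
$$\ln\frac{en'}{m'}-\frac{m'a^2}4+\ln\frac t{\sqrt{2\pi m'}}\to\ln\frac{1+2\varepsilon}{1+\varepsilon}>0.$$
Thus $a$ and $t$ are admissible for the sizes $(n',m')$. By Proposition 4, their planted law has $\Xi=\ln\mathbb E\ell^2=o(r+1)$.

Fix $\delta>0$ and apply Proposition 5 to this law. Regard the first $n$ elements of the infinite instance as our random instance. By Markov's inequality, $|V|\le r$ whp. Also $Z\le\varepsilon n'$ with probability at least $1-\delta/\varepsilon-o(1)$, and then $\iota$ takes values in $\{1,\dots,n\}$.

By Proposition 6, our instance has all the properties $\mathcal T(s)$ whp. If $r\ge1$, the Cauchy–Schwarz inequality shows that the planted instance fails $\mathcal T(r)$ with probability at most
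$$\bigl(e^{\Xi}(en/r)^{-r}\bigr)^{1/2}=o(1).$$
Assume from now on that all these favorable events occur. Identify each $i\notin V$ with $\iota(i)$, and let $M'$ be an $m'$-subset satisfying $A_{M'}$ in the planted instance.

*Repair.* If $r=0$, then $V=\emptyset$ and we take $M=M'$. Otherwise put $r_j=\lfloor2^{-j}r\rfloor$ and $W_0=V\cap M'$. While $r_j\ge1$, define
$$W_{j+1}=\bigl\{i\in M'\setminus(W_0\cup\dots\cup W_j):\ |\tilde d(i,W_j)|>4Bg(r_j)\bigr\}.$$
Property $\mathcal T(r)$ of the planted instance gives $|W_1|\le r_1$. All later steps involve only elements outside $V$. The properties $\mathcal T(r_j)$ of our instance therefore give $|W_{j+1}|\le r_{j+1}$ by induction. In particular, the last set is empty.

Let $T=M'\setminus\bigcup_jW_j$. Then $T$ lies in our instance, and $m\le|T|\le m+2r$. By construction and (8),
$$c(T,i)=\tilde d(i,M')+O(g(r))\quad\text{for all }i\in T.$$
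If $|T|=m$, take $M=T$. Otherwise apply Proposition 7 with $j=|T|-m$, and take $M=T\setminus R$. Since $|c(T,i)|=O(\sqrt{mL})$ and $\gamma\le4r/m$, in either case
$$c(M,i)=\tilde d(i,M')+O\bigl(g(r)+r\sqrt{L/m}\bigr)\quad\text{for all }i\in M.$$

The error is $o(t)$. Indeed, $\ln(enL^2/t^2)=L+\ln(L^2/\kappa^2)=O(L)$, so $g(r)=O(t/\sqrt L)$. Also $r\sqrt{L/m}\le t\kappa L^{-3/2}$.

Since $A_{M'}$ holds, we obtain $f_4(M)\le(1+o(1))t$. Moreover, for every $i\in M$ and large $n$,
$$c(M,i)\ge(m'-1)a-t/2-o(t)\ge(m-1)a_\beta.$$
Hence $\operatorname{eff}(M)\ge\beta$. We have shown that
$$\mathbb P\bigl(F(\beta)\le(1+3\varepsilon)t_\beta\bigr)\ge1-\delta/\varepsilon-o(1).$$
As $\delta$ is arbitrary, the theorem follows. □

## 7. Interpretation

### 7.1. Comparison of the measures

**Corollary 1.** *Under (A1) and (A2), whp the optimal values of Maxsum DP and Max-Minsum DP are, respectively,*
$$m_2\mu+(1+o(1))\,\sigma m^{3/2}\sqrt L\qquad\text{and}\qquad(m-1)\mu+(2+o(1))\,\sigma\sqrt{mL}.$$
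*A single subset attains both expressions and has $f_4(M)=o(\sigma\sqrt m)$.*

**Proof.** For fixed $\beta>1$, Chernoff's bound and (1) give $\mathbb P(\operatorname{eff}(M)\ge\beta)\le e^{-m(\beta^2L+o(1))}$. By a union bound, whp no subset has index at least $\beta$. Theorem 1, with $\beta\uparrow1$ sufficiently slowly, supplies a subset with index $1-o(1)$ and $f_4(M)=o(\sigma\sqrt m)$. Finally,
$$2z(M)/m-f_4(M)\le f_3(M)\le2z(M)/m.\qquad\square$$

The Maxsum expression agrees with [7,9] and is not claimed as new. The corollary adds that almost all of the Maxsum gain can be shared almost equally. Stricter equity has a definite price.

**Corollary 2.** *Assume (A1) and (A2), and fix $\gamma\in(0,1)$. The largest efficiency index of an $m$-subset with $f_4(M)\le\sigma\sqrt m\,(m/n)^\gamma$ tends in probability to $\sqrt{1-\gamma}$. The efficiency index of an optimal solution of Min-Diff DP tends in probability to $0$.*

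**Proof.** The ratio $t_\beta/(\sigma\sqrt m\,\alpha^\gamma)$ tends to $0$ if $\beta<\sqrt{1-\gamma}$, and to $\infty$ if $\sqrt{1-\gamma}<\beta<1$. This proves the first claim. For fixed $\beta\in(0,1)$ we have $F(\beta)/f_4^*\to\infty$ in probability. Applying this to both $d$ and $-d$ proves the second. □

### 7.2. Discussion

In graph-theoretic terms, Theorem 1 concerns a randomly weighted complete graph. It gives the least spread of weighted degrees among $m$-node subgraphs whose density is above a prescribed level. Without the density condition, the spread has constant order when $m$ has order $n^{2/3}$, which is the scale found for regular induced subgraphs in [12].

The formula also offers a reference value for heuristics. For distances uniform on $[0,10]$, with $n=500$ and $m=50$, it evaluates to about $1.9$. For comparison, Zhou and Hao [19] report the value $11$ on the instance SOM-b_17, which has the same sizes and integer distances of a similar scale. Integer distances fall outside (A1), and our theorem has no explicit error term, so this is not a bound for that instance. It does suggest that heuristic values on such benchmarks may be several times the optimum.

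## 8. Conclusion

We determined the Min-Diff optimum and its trade-off with total dispersion, including the leading constant, for independent bounded distances with a bounded density and $(\ln n)^3\ll m\ll n$. In this model, Max-Minsum equity costs asymptotically none of the Maxsum gain. Optimal differential equity costs all of it, and Corollary 2 gives the price in between.

The proof is existential and does not provide a polynomial-time algorithm. It would be interesting to know which part of the frontier such algorithms can reach. The theorem also does not cover $m$ proportional to $n$, discrete distances or Euclidean instances.
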